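# The Duality between Flow and Field Matching from One Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Flow Matching (CFM) builds generative dynamics from probability paths, and Interaction Field Matching (IFM) builds them from field lines in an augmented space. Shlenskii, Varlamov, Buzun and Korotin proved that CFM is equivalent to forward-only IFM and is strictly less expressive than general IFM. Their proof uses the superposition principle for the continuity equation and a multiscale perturbation analysis of an electric dipole. **How much of this machinery is needed?** We prove the full result, under the same assumptions, without either tool. Liouville's formula implies that an integrable function has a finite integral along almost every field line. One choice of this function gives the hard direction of the equivalence. Another shows that almost every electrostatic line passing the target plate outside the charge returns to it transversally. The separation then follows by sending lines through a gap in a symmetric target.

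## 1 Introduction

Conditional Flow Matching [2, CFM] covers diffusion and flow-based generative models. It prescribes a probability path and a velocity for each endpoint condition, and then averages over the conditions. Interaction Field Matching [3, IFM] generalizes Electrostatic Field Matching [4, EFM]. It puts the source and the target on two parallel plates and moves samples along the lines of a divergence-free field.

Shlenskii et al. [1] established that

$$\mathrm{CFM}\equiv\text{forward-only IFM}\subsetneq\mathrm{IFM}.$$

Theirs is the only proof we know of. It passes from flows to fields by the superposition principle, which represents a solution of the continuity equation by a measure on curves. It passes back by testing against solutions of a dual transport equation. Its longest part is the strict inclusion. There, a returning line of a point dipole is shown to survive smoothing of the charges. This takes separate estimates in four regions, including a multipole expansion, a rescaling limit and a radial monotonicity argument.

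**Our main contributions** are simpler proofs of both halves, drawn from one elementary lemma (§2.3).

- **Flow–field duality (§3).** Both directions follow from a change of variables between horizontal slices. The superposition principle is replaced by the fact that almost every line has finite length.
- **Strict separation (§4).** We use one explicit pair of densities and take no limit. A single integrable weight rules out escape to infinity, trapping below the plate and tangential return.

Our method is closest to that of Teufel and Tumulka [5] for Bohmian trajectories: find a quantity that is infinite on bad trajectories and has finite mean. The length bound and the comparison of masses in Appendix B.2 are their argument; see also [6, §8.1]. Aizenman [7] gave an earlier criterion for measure-preserving flows to avoid small sets. Almost sure termination of Coulomb lines is treated in [4] and, for targets of codimension at least two, in [8].

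From [1] we keep the statements, the orientation obstruction, the idea of starting where the source density is small, and several short computations, marked where they occur. The new steps are the symmetric example and the weight that gives a transversal return.

## 2 Preliminaries: CFM vs. IFM

We recall the two frameworks in the conventions of [1] (§2.1, §2.2) and then state our tool (§2.3).

Fix $D\ge1$ and $T>0$. Points of $\mathbb R^{D+1}$ are written $y=(x,t)$, and a field $E$ has components $(E_x,E_t)$. The target $\pi_0$ lies on the plate $t=0$, and the source $\pi_T$ lies on the plate $t=T$. The slab between them is $S=\mathbb R^D\times(0,T)$.

The condition $c$ is $(x_0,x_T)$ in the *two-sided* setting and $x_0$ in the *one-sided* setting. Its law is $\pi$. Assertions involving $x_T$ are omitted in the one-sided setting.

### 2.1 Conditional Flow Matching (CFM)

**Definition (Conditional Flow).** A Conditional Flow consists of velocities $v^c_t$ and probability densities $p^c_t$ such that

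$$\partial_tp^c_t+\nabla_x\cdot(v^c_tp^c_t)=0\quad\text{on }S,$$

with weak limits $p^c_t\to\delta_{x_0}$ as $t\downarrow0$ and $p^c_t\to\delta_{x_T}$ as $t\uparrow T$.

**Generative dynamics.** Samples follow $dx/dt=v_t(x)$, where $v_t(x)$ is the conditional mean of $v_t^c(x)$ given the state $x$. By Bayes' rule, the marginal path $p_t$ and the velocity $v_t$ satisfy

$$p_t=\int p^c_t\,d\pi(c),\qquad v_tp_t=\int v^c_tp^c_t\,d\pi(c).\tag{1}$$

As in [1], these averages are assumed to converge.

### 2.2 Interaction Field Matching (IFM)

**Definition (Interaction Field).** An Interaction Field $E^c$ has three properties.

- **(I1)** Its flux through a closed surface enclosing $(x_0,0)$ but not $(x_T,T)$ is a constant $\Phi_0$, independent of $c$.
- **(I2)** It is divergence-free away from these two points.
- **(I3)** Its lines run from $(x_0,0)$ to $(x_T,T)$, apart from a family that has zero flux through each transversal hypersurface.

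In the one-sided setting, (I1) and (I2) concern only the region $t<T$, and the lines in (I3) may end anywhere on the plate $t=T$.

The field is *forward-only* if it lives between the plates and $E^c_t>0$ wherever $E^c\neq0$. Such a field is extended by zero. Across the plates, its divergence is a distribution and its fluxes are weak normal traces.

**Generative dynamics.** The global field is $E=\int E^c\,d\pi(c)$, and samples follow $b=-E$. Where $E_t>0$, the lines are the graphs of solutions of $dx/dt=E_x/E_t$.

**Instantiation (Electrostatic Field).** EFM is the instance of IFM [3, §3.2] with global field

$$E(x,t)=\int K(x-u,t)\,\pi_0(u)\,du-\int K(x-u,t-T)\,\pi_T(u)\,du,\qquad K(y)=\frac{c_D\,y}{|y|^{D+1}}.\tag{2}$$

Its lines can cross the plates, so a stochastic rule decides how a sample starts and stops [3, Appendix A.2], [4, §3.2]. We need three cases of this rule. The superscripts $\pm$ denote limits from above and from below.

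- **(R1)** If $b_t(a,T^+)$ and $b_t(a,T^-)$ are both negative, a sample at $a$ enters the slab with probability one.
- **(R2)** If $b_t(x,0^+)=b_t(x,0^-)<0$, a sample arriving at $(x,0)$ continues with probability one.
- **(R3)** If $b_t(x,0^+)$ and $b_t(x,0^-)$ have opposite signs, it stops there with probability one.

### 2.3 Liouville's formula for a tube of lines

**Lemma 2.1.** *Let $b$ be a $C^1$ field on an open set $\Omega\subset\mathbb R^{D+1}$. Let $A\subset\mathbb R^D$ be open, with $A\times\{s\}\subset\Omega$. For $a\in A$, let $\gamma_a:I_a\to\Omega$ be the maximal solution of $\dot\gamma=b(\gamma)$ with $\gamma_a(0)=(a,s)$.*

*(i) If $\gamma_a(\theta(a))=(F(a),s')$ for a $C^1$ function $\theta$ and a constant $s'$, then*

$$b_t(F(a),s')\,\det\nabla F(a)=b_t(a,s)\,\exp\int_0^{\theta(a)}(\nabla\cdot b)(\gamma_a(\tau))\,d\tau.\tag{3}$$

*(ii) Suppose that $\nabla\cdot b=0$, that $b_t\neq0$ on $A\times\{s\}$, and that each trajectory meets $A\times\{s\}$ at most once. Then, for each integrable Borel function $w\ge0$ on $\Omega$,*

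$$\int_{I_a}w(\gamma_a(\tau))\,d\tau<\infty\quad\text{for almost every }a\in A.$$

The proof is in Appendix A. Part (i) is standard and also appears in [1, Appendix C.2].

> **Summary.** Part (i) describes how mass and orientation pass between slices. Part (ii) shows that almost every line behaves well, once we choose $w$ so that bad lines have infinite integral.

## 3 Flow–field duality: CFM ≡ forward-only IFM

The results of this section and the next are those of [1], with the same numbers. Assumptions and proofs for this section are in Appendix B.

### 3.1 From Flows to Fields

**Theorem 3.1** (CFM ⊆ forward-only IFM). *Let $(v^c_t,p^c_t)$ be a Conditional Flow satisfying the assumptions of Appendix B.1, and put $E^c=(v^c_tp^c_t,\,p^c_t)$. Then:*

1. *$E^c$ is a forward-only Interaction Field with $\Phi_0=1$.*
2. *The global field is $E=(v_tp_t,\,p_t)$.*
3. *The two generative dynamics agree: $v_t=E_x/E_t$.*

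The substantial point is (I3). We obtain it from Lemma 2.1(ii) with $w=|E^c|+e^{-|y|}$.

### 3.2 From Fields to Flows

Let $E^c$ be a forward-only Interaction Field satisfying the assumptions of Appendix B.3.

**Proposition 3.2** (Flux through a slice). *For $0<t<T$, we have $\int E^c_t(x,t)\,dx=\Phi_0$.*

**Theorem 3.3** (forward-only IFM ⊆ CFM). *Put $v^c_t=E^c_x/E^c_t$ and $p^c_t=E^c_t/\Phi_0$. Then:*

1. *$(v^c_t,p^c_t)$ is a Conditional Flow.*
2. *Its global velocity and marginal path are $v_t=E_x/E_t$ and $p_t=E_t/\Phi_0$.*
3. *The two generative dynamics agree.*

Here the lines carry the slice densities onto one another. Convergence of the lines to the particles therefore gives weak convergence of the densities.

## 4 Beyond forward-only IFM

Assumptions and proofs for this section are in Appendix C.

Following [1], consider a CFM velocity that is smooth on $S$. Let $G_{s,t}$ be its flow from time $s$ to time $t$. The CFM transport map $G_{T,0}$ is the locally uniform limit of $G_{s,t}$ as $s\uparrow T$ and $t\downarrow0$, where this limit exists.

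**Proposition 4.1** (A return reverses orientation). *Let the generative trajectories of a global IFM field start on an open set $U\times\{T\}$, enter the slab, cross the target plate, and return to it from below at $(F(a),0)$. Under the assumptions of Appendix C.1, $\det\nabla F<0$ on $U$.*

**Proposition 4.2** (EFM has a returning branch). *For every $D\ge1$ and $T>0$, there are probability densities $\pi_0,\pi_T\in C_c^\infty(\mathbb R^D)$ and an open set $U$ with $\pi_T(U)>0$ such that the following holds. For every $a\in U$, with probability one, the EFM sample started at $a$ crosses the target plate into $t<0$, returns to the plate, and stops at this second meeting. Its endpoint $F(a)$ is $C^1$ in $a$, and $\det\nabla F<0$ on $U$.*

To construct the example, take both densities even. Let the target vanish near the origin, and let the source be small but positive there. By symmetry the vertical axis is a field line, so the lines near it pass through the gap in the target. Lemma 2.1(ii) shows that almost all of them come back transversally.

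**Corollary 4.3** (Strict separation). *No CFM transport map, for any source and target, agrees with the map $F$ of Proposition 4.2 on a nonempty open subset of $U$. Hence general IFM realizes strictly more data-space transport maps than CFM.*

## 5 Duality Takeaways

> **Takeaway 1 (One identity).** Both directions of the duality use the same fact: field lines push the measure $E^c_t\,dx$ from one slice to another.

The boundary conditions of a flow and the connection property of a field describe the same endpoints, in law and almost surely, respectively.

> **Takeaway 2 (Returning is typical).** For all smooth compactly supported densities, almost every EFM trajectory that crosses the target plate outside the support of the target returns transversally.

This is Lemma C.2. The word "almost" cannot be dropped. In our example the axial trajectory never returns, since it solves a scalar autonomous equation and is therefore monotone.

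**Conclusion.** The relation between CFM and IFM follows from conservation of flux along tubes of lines. The separation needs only the existence of one transversally returning line, and a volume bound supplies it without tracking its path.

## A Additional material for Section 2

### A.1 Proof of Lemma 2.1

The map $H(a,\tau)=\gamma_a(\tau)$ is $C^1$ on an open domain, and $\partial_\tau\nabla H=\nabla b(H)\,\nabla H$. At $\tau=0$ the columns of $\nabla H$ are $e_1,\dots,e_D,b(a,s)$. Liouville's formula gives

$$\det\nabla H(a,\tau)=b_t(a,s)\,\exp\int_0^\tau(\nabla\cdot b)(\gamma_a(r))\,dr .$$

**(i)** At $\tau=\theta(a)$ we have $(\partial_iF,0)=\partial_{a_i}H+(\partial_i\theta)\,\partial_\tau H$ and $\partial_\tau H=b(F(a),s')$. Column operations therefore give $\det\nabla H=b_t(F(a),s')\det\nabla F(a)$.

**(ii)** If $\gamma_a(\tau)=\gamma_{a'}(\tau')$, then $\gamma_a(\tau-\tau')=(a',s)$, so $\tau=\tau'$ and $a=a'$. Thus $H$ is injective, and a change of variables gives

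$$\int_A|b_t(a,s)|\int_{I_a}w(\gamma_a(\tau))\,d\tau\,da\le\int_\Omega w<\infty.\qquad\square$$

### A.2 Transversal crossings

A crossing of a horizontal plane is *transversal* if $b_t\ne0$ there. By the implicit function theorem, each nearby trajectory then has a unique nearby crossing, at a time that is $C^1$ in the initial point. Consequently, if a compact arc meets the plates only transversally, nearby arcs have the same sequence of crossings.

This observation and (3) also apply to arcs that start or end on a plate, provided that $b$ is $C^1$ up to the plate from the side of the arc. Indeed, near such an endpoint we can replace $b$ by a $C^1$ extension from that side. For the plate $t=0$, one such extension is $3b(x,-t)-2b(x,-2t)$. The values in (3) are then one-sided limits.

## B Additional material for Section 3

In both directions, $E^c$ is $C^1$ and divergence-free on $S$, with $E^c_t>0$. Put $\mu_t=E^c_t(x,t)\,dx$ and fix $s\in(0,T)$.

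Height increases strictly along lines, so the line through $(a,s)$ is a graph $t\mapsto(X_t(a),t)$. For $0<t<T$, let $O_t$ be the open set of those $a$ whose line reaches height $t$. The map $X_t$ is $C^1$ and injective on $O_t$. By (3),

$$E^c_t(X_t(a),t)\,\det\nabla X_t(a)=E^c_t(a,s).$$

Changing variables, we obtain

$$(X_t)_\#\big(\mu_s|_{O_t}\big)=\mu_t|_{X_t(O_t)}.\tag{4}$$

### B.1 Assumptions for Theorem 3.1

As in [1], we assume that $(v^c_tp^c_t,p^c_t)$ is $C^1$ on $S$, that $p^c_t>0$ on $S$, and that $\int_S|v^c_t|\,p^c_t<\infty$. In particular, $E^c$ is integrable on $S$.

### B.2 Proof of Theorem 3.1

The field $E^c$ is forward-only because $p^c_t>0$. It is divergence-free on $S$ by the continuity equation.

*Almost every line reaches both plates.* Apply Lemma 2.1(ii) to $E^c$ on $S$, with $A=\mathbb R^D$ and $w=|E^c|+e^{-|y|}$. For almost every $a$, the first term shows that $\gamma_a$ has finite length. So it is bounded and has a limit at each end. The second term then shows that $I_a$ is bounded. By maximality, neither limit lies in $S$. Thus $X_t(a)$ extends continuously to all $t\in[0,T]$.

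*The endpoints are the particles.* We now know that $\mu_s(O_t)=1$. By (4), the law of $X_t$ under $\mu_s$ is a restriction of $\mu_t$. Both measures have mass one, so they are equal. Letting $t\downarrow0$ shows that $X_0$ has law $\delta_{x_0}$. Hence $X_0=x_0$ almost everywhere. In the same way, $X_T=x_T$ almost everywhere.

Since $s$ was arbitrary, the exceptional lines meet every slice in a null set. Sliding along lines maps any transversal hypersurface, locally and diffeomorphically, into a slice. So the exceptional lines meet that hypersurface in a null set too. This proves (I3).

*Divergence and total flux.* We integrate by parts, as in [1]. For $\varphi\in C_c^\infty(\mathbb R^{D+1})$, the continuity equation gives

$$\frac{d}{dt}\int\varphi\,p^c_t\,dx=\int E^c\cdot\nabla\varphi\,dx .$$

Integrating over $(0,T)$ yields $\int_SE^c\cdot\nabla\varphi=\varphi(x_T,T)-\varphi(x_0,0)$. That is,

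$$\nabla\cdot E^c=\delta_{(x_0,0)}-\delta_{(x_T,T)}.$$

In the one-sided case, take $\varphi$ supported in $t<T$, so that the terminal term is absent. This proves (I2), and (I1) with $\Phi_0=1$.

*Global objects.* Averaging over $c$ and using (1) gives item 2. Dividing the components gives item 3. $\square$

### B.3 Assumptions for Proposition 3.2 and Theorem 3.3

As in [1], we assume the following.

1. $E^c$ is $C^1$ on $S$, with $E^c_t>0$ on $S$ and $E^c_t=0$ for $t<0$.
2. Each $E^c_t(\cdot,t)$ is integrable, and the flux through lateral surfaces $\partial B_R\times[t_1,t_2]$ tends to zero as $R\to\infty$.
3. Every maximal solution of $dx/dt=E^c_x/E^c_t$ is defined on all of $(0,T)$.

### B.4 Proof of Proposition 3.2

We use the cylinder $B_R(x_0)\times[-t,t]$, as in [1]. By (I1), its outward flux is $\Phi_0$. The bottom contributes nothing. As $R\to\infty$, the lateral flux tends to zero and the flux through the top tends to $\mu_t(\mathbb R^D)$. $\square$

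### B.5 Proof of Theorem 3.3

By Proposition 3.2, $p^c_t$ is a probability density. The continuity equation is (I2) divided by $\Phi_0$.

By Assumption 3, $O_t=X_t(O_t)=\mathbb R^D$. So (4) says that $X_t(a)$ has density $p^c_t$ when $a$ has density $p^c_s$. Apply (I3) to the slice $t=s$, whose flux measure is $\mu_s$. Almost surely, $X_t(a)\to x_0$ as $t\downarrow0$ and $X_t(a)\to x_T$ as $t\uparrow T$. Almost sure convergence implies weak convergence of the laws, which proves item 1.

Averaging $E^c=\Phi_0(v^c_tp^c_t,p^c_t)$ and using (1) gives $E=\Phi_0(v_tp_t,p_t)$. Items 2 and 3 follow. $\square$

## C Additional material for Section 4

### C.1 Assumptions for Proposition 4.1

As in [1], the trajectories form a $C^1$ flow tube. The field $b$ is $C^1$ along the tube, including across intermediate plate crossings, and is $C^1$ from one side up to the two end sections. Both ends are transversal: $b_t(a,T^-)\neq0$ and $b_t(F(a),0^-)\ne0$. The hitting time and $F$ are then $C^1$.

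### C.2 Proof of Proposition 4.1

We compare signs, as in [1]. The trajectory starts downward and ends upward, so $b_t(a,T^-)<0<b_t(F(a),0^-)$. Now (3) gives $\det\nabla F(a)<0$. $\square$

### C.3 Proof of Proposition 4.2

The constant $c_D>0$ in (2) affects neither the lines nor the sampling rule. Choose it so that $P_h(x)=K_t(x,h)$, for $h>0$, is the Poisson kernel. This is a positive probability density with Fourier transform $e^{-h|\xi|}$ [9, Ch. III, §2].

Write $\langle y\rangle=(1+|y|^2)^{1/2}$. In the next two lemmas, $\pi_0$ and $\pi_T$ are arbitrary probability densities in $C_c^\infty(\mathbb R^D)$, and $b=-E$. The first lemma collects standard facts about charged layers.

**Lemma C.1** (The capacitor field). *The field $b$ is smooth and divergence-free off the supports of the charges. It is smooth up to each plate from either side, and $|b(y)|\le C\langle y\rangle^{-D-1}$. We have $b_t<0$ in the slab, including the limits at $0^+$ and $T^-$. Finally,*

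$$b_t(x,T^+)=\pi_T(x)-(P_T*\pi_0)(x).\tag{5}$$

*Proof.* The first claim holds because $K$ is smooth and divergence-free off the origin.

For $h\neq0$ we have $K(x,h)=(x/|h|,\operatorname{sgn}h)\,P_{|h|}(x)$. So the field of a layer $\sigma\in C_c^\infty$, at signed height $h$ above it, is

$$(2\pi)^{-D}\int e^{ix\cdot\xi-|h||\xi|}\,\big(-i\xi/|\xi|,\ \operatorname{sgn}h\big)\,\hat\sigma(\xi)\,d\xi .$$

Since $\hat\sigma$ decays rapidly, this field is bounded and smooth up to $h=0$ from either side. Its vertical component tends to $\pm\sigma$ as $h\to0^\pm$. This gives (5). In the slab, $b_t=-P_t*\pi_0-P_{T-t}*\pi_T$, which is negative and has negative limits on both plates.

The two total charges are equal. Hence $b(y)$ is an average of differences $K(y-q)-K(y-q')$, with $q,q'$ in a fixed compact set. The decay follows from $|\nabla K(y)|\le C|y|^{-D-1}$. $\square$

**Lemma C.2** (Almost every line returns transversally). *For almost every $x\notin\operatorname{supp}\pi_0$, the trajectory of $b$ from $(x,0)$ enters $t<0$ and returns to the plate in finite time. Its first return point $(x',0)$ satisfies $b_t(x',0^-)>0$.*

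*Proof.* Let

$$A=\mathbb R^D\setminus\operatorname{supp}\pi_0,\qquad\Omega=\{t<T\}\setminus(\operatorname{supp}\pi_0\times\{0\}).$$

The set $\Omega$ meets the target plate in $A\times\{0\}$, where $b_t<0$. So a trajectory in $\Omega$ meets this plate at most once, going downward. We apply Lemma 2.1(ii) with $s=0$ and

$$w(y)=\langle y\rangle^{-D-1}\,|t|^{-1/2}\quad\text{for }t<0,\qquad w(y)=0\quad\text{for }t\ge0.$$

This weight is integrable, because its integral over $x$ at height $t<0$ is $C(1+t^2)^{-1/2}|t|^{-1/2}$.

Thus, for almost every $x\in A$, the trajectory $\gamma=\gamma_x$ satisfies

$$\int_0^\theta w(\gamma(\tau))\,d\tau<\infty,\qquad\theta=\sup I_x.\tag{6}$$

It lies in $t<0$ for $0<\tau<\theta$.

*The trajectory returns.* By the decay of $b$,

$$\frac d{d\tau}\langle\gamma\rangle^{D+2}\le(D+2)\,\langle\gamma\rangle^{D+1}\,|b(\gamma)|\le C.$$

Therefore $w(\gamma(\tau))\ge\langle\gamma(\tau)\rangle^{-D-2}\ge\kappa/(1+\tau)$ for some $\kappa>0$, and (6) forces $\theta<\infty$. Since $b$ is bounded, $\gamma$ has a limit as $\tau\uparrow\theta$. By maximality the limit lies outside $\Omega$, so it is a point $(x',0)$. The approach is from below, so $b_t(x',0^-)\ge0$.

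*The return is transversal.* Suppose that $b_t(x',0^-)=0$. Then the height $t(\tau)$ of $\gamma$ and its derivative both vanish at $\theta$. Moreover, $\ddot\gamma=(\nabla b)\,b$ is bounded along the arc. Hence $|t(\tau)|\le C(\theta-\tau)^2$. It follows that $w(\gamma(\tau))\ge\kappa'/(\theta-\tau)$ for some $\kappa'>0$, which contradicts (6). $\square$

We now prove the proposition.

*The densities.* Let $\rho$ be an even smooth probability density supported in the unit ball, with $\rho(0)>0$. Set

$$\pi_0(x)=\tfrac12\rho(x-2e_1)+\tfrac12\rho(x+2e_1),\qquad\pi_T=(1-\lambda)\,\pi_0+\lambda\rho,$$

where $\lambda\in(0,1)$ is any number with $\lambda\rho(0)<(P_T*\pi_0)(0)$. Both densities are even, and

$$0\notin\operatorname{supp}\pi_0,\qquad0<\pi_T(0)<(P_T*\pi_0)(0).\tag{7}$$

*Through the gap.* By evenness, $b_x(0,t)=0$. Also, $b_t<0$ on the closed slab. So the trajectory entering the slab at $(0,T)$ runs down the axis and reaches $(0,0)$ in finite time.

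By (7) and Appendix A.2, the origin has an open neighborhood $W$ with two properties:

- $0<\pi_T<P_T*\pi_0$ on $W$.
- For $a\in W$, the trajectory entering the slab at $(a,T)$ first meets the target plate at a point $Q(a)\notin\operatorname{supp}\pi_0$.

*Back to the plate.* By (3), $\det\nabla Q\ne0$, so $Q(W)$ is open. Choose $a_*\in W$ such that $Q(a_*)$ satisfies the conclusion of Lemma C.2. The trajectory from $(a_*,T)$ departs, crosses and returns transversally. By Appendix A.2, so do the trajectories from an open neighborhood $U\subset W$ of $a_*$. Their return point $F(a)$ is $C^1$ in $a$, and $b_t(F(a),0^-)>0$.

*The sampling rule.* Let $a\in U$. By Lemma C.1 and the choice of $W$, both limits $b_t(a,T^\pm)$ are negative. So the sample enters the slab by (R1). The field is continuous at $(Q(a),0)$, so the sample passes through by (R2). At the return, $b_t(F(a),0^-)>0>b_t(F(a),0^+)$, so it stops by (R3). Each step has probability one.

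Finally, $\pi_T(U)>0$ because $\pi_T>0$ on $W$, and $\det\nabla F<0$ on $U$ by Proposition 4.1. $\square$

### C.4 Proof of Corollary 4.3

As in [1], we use two properties of the Brouwer degree [10, Def. 2.1 and Thm. 3.1]. Let $G$ be $C^1$ on a closed ball $\bar B$, and let $z\notin G(\partial B)$. First, $\deg(G,B,z)$ is unchanged by sufficiently small uniform perturbations of $G$. Second, if $z$ is a regular value, the degree is the sum of the signs of $\det\nabla G$ over the preimages of $z$.

Suppose that $G_{T,0}=F$ near some $a\in U$. Choose a small closed ball $\bar B$ around $a$ on which $F$ is injective and $G_{s,t}\to F$ uniformly. Then $\deg(F,B,F(a))=-1$. Hence $\deg(G_{s,t},B,F(a))=-1$ for $s$ near $T$ and $t$ near $0$.

However, (3) applied to the field $(v_t,1)$ gives $\det\nabla G_{s,t}>0$. So this degree is nonnegative, a contradiction. Together with Theorems 3.1 and 3.3, this proves

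$$\mathrm{CFM}\equiv\text{forward-only IFM}\subsetneq\mathrm{IFM}.\qquad\square$$
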